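# Consensus under Arbitrarily Misaligned Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual consensus law can diverge when the orientation errors of the agents exceed $\pi/2$. This paper removes that limit for planar agents with constant errors on a fixed connected undirected graph. Each agent samples the sum of its relative positions, reflects it, and moves by a small multiple of the result, reversing the sign at every move. The law is linear and uses no communication, angle estimation or common clock. We assume that the sampling intervals lie between two positive bounds and that the gains satisfy an explicit local condition. The disagreement is then bounded for all angles and all such schedules. It tends to zero unless the angles lie in an explicit set of measure zero and the schedule also approaches lockstep. We obtain a necessary and sufficient condition on the angles for consensus under every such schedule. When neighbors are persistently unsynchronized, we obtain a rate that is independent of the angles and proportional to the spectral gap. For agents with a common clock, we also treat orthogonal misalignments in any dimension.

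## I. Introduction

Consensus algorithms are a basic tool in the coordination of multi-agent systems [1], [2]. They normally presume that an agent moves in the direction that it intends. Ahn, Trinh and Lee [3] examined what happens when the motion of agent $i$ is rotated by an unknown angle $\theta_i$, as a result of a frame error or a bias in sensing or actuation. They proved that the usual law reaches consensus if every $\cos\theta_i$ is positive, and diverges if every $\cos\theta_i$ is negative. They found no general criterion for mixed signs, and advised keeping all errors inside $(-\pi/2,\pi/2)$.

In this paper, we ask whether that restriction belongs to the consensus problem or only to the usual law. That is, we ask whether a simple linear rule can bring the agents together when nothing is known about the angles. The difficulty is that an agent sees only a sum of relative positions. While its neighbors are moving, it cannot tell which part of a change in this sum it has caused.

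The bound $\pi/2$ recurs in related work. A common rotation was studied in [4]. Li, Li and Rajan [5] obtained the same sufficient bound for heterogeneous rotations in two and three dimensions, and proved that a common reflection makes the usual law unstable. The bound also appears in distance-based formation control [6, Remark 1]. Orientations can be aligned or estimated [7], [8], but this takes additional measurements or messages. Unknown control directions can be handled by Nussbaum gains [9], [10] or by extremum seeking [11], [12]. Those laws are nonlinear, and rely on adaptive gains or on oscillatory excitation.

Our law has several precursors. Periodic linear feedback is known to enlarge robustness margins [13], and complex conjugation is used in iterative solvers for complex symmetric systems [14]. The closest work is that of Shugart and Altschuler [15], who make gradient descent-ascent converge by pairing positive and negative steps. Their identity $(I-hA)(I+hA)=I-h^2A^2$ is the mechanism of our law when all agents act simultaneously. It does not help for a rotation $A$, whose square may be $-I$, and it does not describe moves that overlap in an arbitrary way.

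The contributions are as follows. First, we insert a reflection on purpose. This turns every unknown planar rotation into a symmetric matrix, for which alternating steps are effective. Second, as the main result, we show that the resulting law tolerates arbitrary angles and bounded asynchrony at the same time, on every fixed connected undirected graph. The gain bound is local, and we determine exactly the angles for which some schedule can prevent consensus (Theorem 1). Third, when neighbors are persistently unsynchronized, we prove a rate with the same dependence on the graph as that of aligned consensus (Theorem 2). Finally, for a common clock, we locate the eigenvalues (Theorem 3) and treat every dimension (Theorem 4).

Section II defines the law, and Section III contains the analysis. Section IV gives examples. Section V discusses why the ingredients are needed, and Section VI concludes.

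## II. Problem Formulation

Consider $n\ge2$ agents on a fixed connected undirected graph with edge weights $a_{ij}=a_{ji}>0$, and $a_{ij}=0$ for other pairs. Let $m_i=\sum_j a_{ij}$, let $L$ be the Laplacian, and put $\mathcal L=L\otimes I_2$. As in [3], the positions $p_i\in\mathbb R^2$ obey
$$\dot p_i=D(\theta_i)u_i,\qquad y_i=\sum_j a_{ij}(p_i-p_j),$$
where $D(\theta)$ is the rotation by $\theta$ and the constants $\theta_i$ are unknown. The usual law is $u_i=-y_i$. *Consensus* means that $p_i-p_j\to0$ for all $i,j$ and all initial positions.

Agent $i$ works in a local frame with orientation $\phi_i$. It measures ${}^iy_i=D(-\phi_i)y_i$ at times $0\le t_{i0}<t_{i1}<\cdots$, and it issues the command ${}^iu_i=D(-\phi_i)u_i$. It rests until $t_{i0}$. On $I_{ik}=(t_{ik},t_{i,k+1}]$ it applies
$${}^iu_i(t)=\sigma_i(-1)^k\,g_{ik}(t)\,h_i\,C\;{}^iy_i(t_{ik}),\qquad C=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.\tag{1}$$
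Here $h_i>0$ is a gain and $\sigma_i=\pm1$ is an initial sign. The speed profile $g_{ik}$ is any probability density on $I_{ik}$, so the agent may accelerate or pause as long as it completes its move.

In the global frame, (1) becomes $\dot p_i=g_{ik}(t)v_{ik}$, where the $k$th *move* is
$$v_{ik}=\sigma_i(-1)^kh_iS_i\,y_i(t_{ik}),\qquad S_i=D(\psi_i)C,\qquad \psi_i=\theta_i+2\phi_i .\tag{2}$$
The unknown matrix $S_i$ is symmetric and orthogonal for all angles. In complex notation it is the map $x\mapsto e^{\iota\psi_i}\bar x$, where $\iota=\sqrt{-1}$.

The signs, sampling times and speed profiles form a *schedule*. In the spirit of partial asynchrony [16], fix $\tau>0$ and an integer $N\ge2$. We call a schedule *admissible* if
$$\tau\le t_{i,k+1}-t_{ik}\le (N-1)\tau\qquad\text{for all } i,k.$$
A move then overlaps at most $N$ moves of any other agent. For admissible schedules we impose the gain condition
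$$h_im_i\le \eta:=\frac1{100N}.\tag{3}$$

The outcome depends on two quantities. The first is the *mismatch* of a move with a neighbor $j$,
$$\epsilon_{ik}^j=1-\sum_l\Big(\int_{I_{jl}}g_{ik}\Big)\Big(\int_{I_{ik}}g_{jl}\Big)\in[0,1].$$
It vanishes in *lockstep*, that is, when all agents share their sampling times. The second is
$$\rho=\min_{\sigma\in\{\pm1\}^n}\Big|\sum_i\sigma_ih_i^{-1}e^{\iota\psi_i}\Big|.$$
We call the angles *resonant* if $\rho=0$.

Let $t_*=\max_i t_{i0}$. For $t_{ik}\le t<t_{i,k+1}$, we call $v_{ik}$ the *current move* of agent $i$, and we write $r_i(t)=p_i(t_{i,k+1})-p_i(t)$ for its unfinished part. The disagreement is measured by
$$U(p)=p^T\mathcal Lp=\sum_{i<j}a_{ij}|p_i-p_j|^2,\qquad V(t)=U(p(t))+\sum_i\frac{|r_i(t)|^2}{h_i}\quad(t\ge t_*).$$

## III. Convergence and Stability Analysis

We evaluate the sum $\sum_{i,k} y_i(t_{i,k+1})^Tv_{ik}$ in two ways. Grouped by agents, it nearly telescopes. Grouped by edges, it gives the change in $U$ together with a dissipation. The first grouping is where the reflection is used.

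**Lemma 1.** *Let $S$ be symmetric and orthogonal, and let $\tilde v_k=\sigma(-1)^khSY_k$ for $k=0,\dots,F$, where $\sigma=\pm1$. Put $G=\sum_{k<F}|Y_{k+1}-Y_k|^2$. Then $|\tilde v_k+\tilde v_{k+1}|=h|Y_{k+1}-Y_k|$, and*
$$2\sum_{k<F}Y_{k+1}^T\tilde v_k\le hG+h|Y_0|^2+h|Y_F|^2 .$$

*Proof.* The equality follows from orthogonality. By symmetry, $Y_k^T\tilde v_{k+1}=-Y_{k+1}^T\tilde v_k$. Hence
$$2Y_{k+1}^T\tilde v_k=(Y_{k+1}-Y_k)^T(\tilde v_k+\tilde v_{k+1})+Y_k^T\tilde v_k-Y_{k+1}^T\tilde v_{k+1}.$$
Summing over $k$ gives the inequality. ∎

Next, consider an edge $\{i,j\}$ and put $z=p_i-p_j$. A nonempty intersection $I_{ik}\cap I_{jl}$ is called a *cell*, and $[z]_c$ denotes the increment of $z$ over a cell $c$. Define
$$\chi_{ik}^j=\epsilon_{ik}^j|v_{ik}|^2+\operatorname{dist}\big(v_{ik},\{0\}\cup\{v_{jl}:I_{jl}\cap I_{ik}\ne\emptyset\}\big)^2+\sum_{c\subset I_{ik}}|[z]_c|^2 .\tag{4}$$
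The next lemma is the central step. It concerns arbitrary moves and does not use the control law.

**Lemma 2.** *Let $(s,T']$ be partitioned in two ways into finitely many intervals $I_k=(t_k,t_{k+1}]$ and $J_l=(t'_l,t'_{l+1}]$, each meeting at most $N$ intervals of the other partition. Let one agent make moves $v_k$ on $I_k$ and another make moves $w_l$ on $J_l$, with any speed profiles. Let $z$ be the first position minus the second, and put*
$$W=\sum_kz(t_{k+1})^Tv_k-\sum_lz(t'_{l+1})^Tw_l,\qquad \beta=\sum_k|v_k+v_{k+1}|^2+\sum_l|w_l+w_{l+1}|^2,$$
*where $\beta$ runs over pairs of consecutive moves. Then there is $\Delta\ge0$ such that*
$$2W\ge|z(T')|^2-|z(s)|^2+\tfrac17\Delta-2N\beta,\tag{5}$$
$$\sum_c|[z]_c|^2\le2\Delta,\qquad \sum\chi\le7\Delta .\tag{6}$$
*The last sum is that of the quantities (4) over the moves of both agents.*

*Proof.* We replace each move by an instantaneous jump at a random time, whose density is the speed profile of that move. Let these times be $\xi_k\in I_k$ and $\zeta_l\in J_l$, all independent. The resulting difference
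$$\hat z(t)=z(s)+\sum_{\xi_k\le t}v_k-\sum_{\zeta_l\le t}w_l$$
satisfies $\mathbb E\hat z(t)=z(t)$ and $\hat z(T')=z(T')$. Thus $W=\mathbb E\hat W$, where $\hat W$ is formed with $\hat z$ in place of $z$.

*Step 1: an identity.* Put $A_k=[\xi_k,t_{k+1}]$ and $B_l=[\zeta_l,t'_{l+1}]$. Join the moves $v_k$ and $w_l$ by a *link* if $A_k\cap B_l\neq\emptyset$. In the expansion of $\hat W$, the coefficient of $-v_k^Tw_l$ is
$$\mathbf 1\{\zeta_l\le t_{k+1}\}+\mathbf 1\{\xi_k\le t'_{l+1}\}.$$
This equals 2 for a link and 1 otherwise. Comparison with the expansion of $|z(s)+\sum v_k-\sum w_l|^2$ gives
$$2\hat W=|z(T')|^2-|z(s)|^2+\Gamma,\qquad \Gamma=\sum_k|v_k|^2+\sum_l|w_l|^2-2\sum_{\text{links}}v_k^Tw_l .$$

*Step 2: a lower bound for $\Gamma$.* We split $\Gamma$ over the components of the link graph. An isolated move contributes its squared length. A component with exactly two moves, which we call *twins*, contributes $|v_k-w_l|^2$.

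Now take a component with $M\ge2$ links, and let $\Sigma$ be the sum of the squared lengths of its moves. The sets $A_k\cap B_l$ are disjoint, so the links are ordered in time. Suppose that $(k,l)$ is a link and that $A_k$ ends no later than $B_l$. The component continues past this link only if $B_l$ meets a later interval $A_{k'}$. In that case $B_l$ meets $A_{k+1}$, and the next link is $(k+1,l)$. Symmetrically, if $B_l$ ends first, the next link can only be $(k,l+1)$.

Let $\pi_1,\dots,\pi_M$ be the products $v_k^Tw_l$ along the ordered links. By the preceding paragraph,
$$\pi_\nu+\pi_{\nu+1}=c_\nu^Tb_\nu,$$
where $c_\nu$ is the move shared by the two links and $b_\nu$ is the sum of two consecutive moves of the other agent. Therefore
$$2\sum_{\nu=1}^M\pi_\nu=\pi_1+\pi_M+\sum_{\nu<M}c_\nu^Tb_\nu .$$
If the first and last links share no move, then $\pi_1+\pi_M\le\Sigma/2$. If they share a move $c$, and their other moves are $a$ and $a'$, then
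$$\pi_1+\pi_M=c^T(a+a')\le\frac{|c|^2+|a|^2+|a'|^2}{\sqrt2}\le\frac{\Sigma}{\sqrt2}.$$
Moreover, $c_\nu^Tb_\nu\le|c_\nu|^2/(7N)+2N|b_\nu|^2$, and each move occurs as $c_\nu$ at most $N$ times. Since $1-1/\sqrt2>2/7$, the component contributes at least $\Sigma/7-2N\sum_\nu|b_\nu|^2$.

A sum $v_k+v_{k+1}$ occurs as $b_\nu$ at most once in the whole graph, because at most one $B_l$ contains $t_{k+1}$. The same holds for $w_l+w_{l+1}$. Hence $\Gamma\ge\hat\Delta/7-2N\beta$, where
$$\hat\Delta=\sum_{\text{pairs of twins}}|v_k-w_l|^2+\sum_{\text{all other moves }x}|x|^2 .$$
With $\Delta=\mathbb E\hat\Delta$, this proves (5).

*Step 3: proof of (6).* Twins $v_k,w_l$ both jump in the cell $I_k\cap J_l$. Indeed, the link gives $\zeta_l\le t_{k+1}$. If $\zeta_l\le t_k$, then $I_k$ is not the first interval and $B_l$ contains $t_k\in A_{k-1}$, which gives a second link. So $\zeta_l\in I_k$, and likewise $\xi_k\in J_l$.

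A cell therefore contains either the two jumps of a pair of twins, or at most two jumps of other moves. It follows that $\sum_c|[\hat z]_c|^2\le2\hat\Delta$, and Jensen's inequality gives the first part of (6).

It also follows that a move with mismatch $\epsilon$ has a twin with probability at most $1-\epsilon$. So the first terms of (4) sum to at most $\Delta$. The second terms sum to at most $2\hat\Delta$ in every realization, hence to at most $2\Delta$. The third terms count each cell twice and sum to at most $4\Delta$. ∎

We now combine the two groupings.

**Lemma 3.** *Assume (3) and an admissible schedule. For all $T\ge s\ge t_*$,*
$$V(T)\le12V(s),\qquad \sum_{i}\ \sum_{k:\,t_{ik}\ge s+N\tau}\ \sum_ja_{ij}\chi_{ik}^j\le700\,V(s).\tag{7}$$

*Proof.* Consider the run that starts at time $s$ and in which no move is started after time $T$. It ends at the configuration $q=p(T)+r(T)$. We regard $r_i(s)$ as move number 0 of agent $i$, with its remaining speed profile renormalized (any profile will do if nothing remains). We extend the last interval of every agent to $T'=T+N\tau$ by letting the agent wait. Each move still overlaps at most $N$ moves of a neighbor.

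Fix an agent and drop its index. Let $v_0,\dots,v_{F-1}$ be its moves in this run, and let $Y_0,\dots,Y_F$ be the values of $y_i$ at the endpoints of their intervals. Define $\tilde v_k$ and $G$ as in Lemma 1, with the sign chosen so that $v_k=\tilde v_k$ for $1\le k<F$. Put $e=v_0-\tilde v_0$. We have
$$2Y_1^Te\le \tfrac h2|Y_1|^2+\tfrac2h|e|^2\le h|Y_0|^2+hG+\tfrac2h|e|^2 .$$
Together with Lemma 1, this gives
$$2\sum_{k<F}Y_{k+1}^Tv_k\le2\Big(hG+\frac{|e|^2}h\Big)+2h|Y_0|^2+h|Y_F|^2,$$
$$2Nm\sum_{k<F-1}|v_k+v_{k+1}|^2\le4Nm\,(h^2G+|e|^2)\le0.04\Big(hG+\frac{|e|^2}h\Big).$$

Apply Lemma 2 on every edge, multiply (5) by $a_{ij}$, and add. The left sides add up to $2\sum_{i,k}Y_{i,k+1}^Tv_{ik}$. Writing $\Delta=\sum_{i<j}a_{ij}\Delta_{ij}$, we obtain
$$U(q)-U(p(s))+\frac\Delta7\le\sum_i\Big[2.04\Big(h_iG_i+\frac{|e_i|^2}{h_i}\Big)+2h_i|Y_{i0}|^2+h_i|Y_{iF_i}|^2\Big].\tag{8}$$

By Cauchy–Schwarz and (3), every configuration $x$ satisfies
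$$\sum_ih_i|(\mathcal Lx)_i|^2\le2\eta U(x)\le0.01\,U(x).$$
This applies to $Y_{i0}=(\mathcal Lp(s))_i$ and to $Y_{iF_i}=(\mathcal Lq)_i$. In particular,
$$\sum_i\frac{|e_i|^2}{h_i}\le2\sum_i\frac{|r_i(s)|^2}{h_i}+0.02\,U(p(s)).$$
On each edge, an interval consists of at most $N$ cells. So (6) gives $G_i\le2Nm_i\sum_ja_{ij}\Delta_{ij}$, and hence $\sum_ih_iG_i\le4N\eta\Delta=0.04\Delta$.

Substitution into (8) yields $0.99\,U(q)+0.06\,\Delta\le4.08\,V(s)$. Thus
$$U(q)+\Delta/20\le5V(s).\tag{9}$$
For a move whose interval lies in $[s+N\tau,T]$, the quantity (4) is the same in the stopped run as in the true run. The weighted sum of these quantities is at most $7\Delta\le700V(s)$. Letting $T\to\infty$ proves the second part of (7).

For the first part, note that $|r_i(T)|\le|r_i(s)|$ if $F_i=1$, and $|r_i(T)|\le h_i|Y_{i,F_i-1}|$ otherwise. Hence
$$\sum_i\frac{|r_i(T)|^2}{h_i}\le V(s)+2\sum_ih_i\big(|Y_{iF_i}|^2+G_i\big)\le V(s)+0.02\,U(q)+0.08\,\Delta .$$
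Also,
$$U(p(T))\le2U(q)+4\sum_im_i|r_i(T)|^2\le 2U(q)+0.02\sum_i\frac{|r_i(T)|^2}{h_i}.$$
By (9), $V(T)\le1.02\,V(s)+2.03\,(U(q)+\Delta/20)\le12V(s)$. ∎

The next lemma describes the motions that dissipate little. For $t\ge t_*+2N\tau$, call $[t-2N\tau,t+2N\tau]$ the *window* at $t$. Let $\delta(t)^2$ be the sum of $a_{ij}\chi_{ik}^j$ over all moves whose intervals lie in this window and over all neighbors $j$.

**Lemma 4.** *Let the schedule be admissible, let $v_i$ be the current move of agent $i$ at time $t$, and put $\delta=\delta(t)$. For every $i$,*
$$V(t)=O(|v_i|^2+\delta^2),\qquad \rho\,|v_i|=O(\delta).$$
*The implied constants depend only on the weighted graph, the gains and $N$.*

*Proof.* The window contains the current moves and all moves that overlap them. For a move in the window, the third term of (4) gives $y_i(t_{i,k+1})-y_i(t_{ik})=O(\delta)$. By Lemma 1, $v_{i,k+1}=-v_{ik}+O(\delta)$. So every move of $j$ that overlaps the current move of a neighbor $i$ equals $\pm v_j+O(\delta)$.

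The second term of (4) now shows that either $v_i=O(\delta)$ or $v_i=\pm v_j+O(\delta)$. The same holds with $i$ and $j$ exchanged, so $v_i=\pm v_j+O(\delta)$ in all cases. By connectivity, this holds for any two agents.

Let $t_i$ be the start of the current move of $i$. By (2), $y_i(t_i)=\pm h_i^{-1}S_iv_i$. The change in $y_i$ between $t_i$ and $t$ is caused by $v_i$ and by at most $N$ moves of each neighbor. Hence all the vectors $y_j(t)$ and $r_j(t)$ are $O(|v_i|+\delta)$. Since $U(p)=O(|\mathcal Lp|^2)$, the first claim follows.

For the second claim, put $z_{ij}=p_i-p_j$. Then
$$\sum_iy_i(t_i)=\sum_{i<j}a_{ij}\big(z_{ij}(t_i)-z_{ij}(t_j)\big)=O(\delta),$$
because $t_i$ and $t_j$ are separated by at most $N$ cells of a current move. Thus $\big(\sum_j\pm h_j^{-1}S_j\big)v_i=O(\delta)$ for some signs. In complex notation the left side is $\big(\sum_j\pm h_j^{-1}e^{\iota\psi_j}\big)\bar v_i$, whose length is at least $\rho|v_i|$. ∎

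We can now prove the main result.

**Theorem 1.** *Let planar agents on a fixed connected undirected graph use the law (1), with gains satisfying (3). Let the constant angles $\theta_i$ and $\phi_i$ be arbitrary.*

*(a) For every admissible schedule, $V(t)\le12V(s)$ whenever $t\ge s\ge t_*$.*

*(b) Consensus is reached under every admissible schedule whose total mismatch $\sum_{i,j,k}a_{ij}\epsilon_{ik}^j$ is infinite.*

*(c) Consensus is reached under every admissible schedule if and only if*
$$\sum_i\sigma_ih_i^{-1}e^{\iota(\theta_i+2\phi_i)}\neq0\qquad\text{for all }\sigma\in\{\pm1\}^n .$$
*In that case the agents converge to a common point exponentially, with a lower bound on the rate that is uniform over these schedules.*

*Proof.* Part (a) is contained in Lemma 3.

For (b), suppose that $V$ does not tend to zero. By (a), $V$ is then bounded below by a positive constant. By (7), $\delta(t)\to0$. Lemma 4 shows that the lengths of all sufficiently late moves are bounded below by a positive constant. The first term of (4), together with (7), then makes the total mismatch finite.

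For (c), we use the following observation. Suppose that
$$V(t)\le\kappa\,\delta(t)^2\qquad\text{for all }t\ge t_*+2N\tau.\tag{10}$$
The windows at the times $s+(4\nu-1)N\tau$, $\nu=1,\dots,M$, have no move in common. By (7), one of them has $\delta^2\le700V(s)/M$. By (10) and (a),
$$V\big(s+(4M+1)N\tau\big)\le\tfrac12V(s)\qquad\text{for }M=\lceil16800\,\kappa\rceil.\tag{11}$$
So $V$ decays exponentially. Since $|v_{ik}|^2\le h_iV(t_{ik})$, the positions converge exponentially to a common point.

If $\rho>0$, Lemma 4 gives (10) with $\kappa$ independent of the schedule. This proves sufficiency.

Conversely, suppose that the sum in (c) vanishes for some $\sigma$, so that $\sum_i\sigma_ih_i^{-1}S_i=0$. Take these initial signs and $t_{ik}=k\tau$. Then $\sum_i\sigma_ih_i^{-1}S_iv_{ik}=(-1)^k\sum_iy_i(k\tau)=0$. Therefore
$$\sum_i\sigma_ih_i^{-1}S_i\big(p_i(k\tau)-p_1(k\tau)\big)$$
is constant in $k$. Consensus fails whenever its initial value is nonzero. ∎

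The constants in Lemma 4 depend on the graph. When the mismatch is spread over the network, this dependence can be made explicit. Let $\lambda\in(0,2]$ be the smallest positive eigenvalue of $\operatorname{diag}(m_i)^{-1}L$. It is the convergence rate of the aligned system $\dot p_i=-y_i/m_i$.

**Theorem 2.** *In the setting of Theorem 1, let $h_i=1/(100Nm_i)$. Suppose that the schedule is admissible and that $\sum_ja_{ij}\epsilon_{ik}^j\ge\epsilon m_i$ for some $\epsilon>0$ and all moves starting at or after $t_*$. Then, for all angles,*
$$V(t)\le24\exp\Big(-\frac{c\,\epsilon\lambda}{N^3\tau}(t-s)\Big)V(s),\qquad t\ge s\ge t_*,$$
*where $c>0$ is an absolute constant.*

*Proof.* Let $Q$ be the sum of $m_i|v_{ik}|^2$ over the moves in the window at $t$, so that $\delta(t)^2\ge\epsilon Q$. With $v_i$ the current move,
$$|y_i(t)|\le(\eta^{-1}+1)m_i|v_i|+\sum_ja_{ij}\sum_l|v_{jl}|,$$
where $l$ runs over the at most $N$ moves of $j$ that overlap it. By Cauchy–Schwarz,
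$$\lambda U(p(t))\le\sum_i\frac{|y_i(t)|^2}{m_i}\le\big(2(\eta^{-1}+1)^2+2N\big)Q\le\frac{3Q}{\eta^2}.$$
Also $\sum_i|r_i|^2/h_i\le Q/\eta\le Q/(\lambda\eta^2)$. So (10) holds with $\kappa=4/(\epsilon\lambda\eta^2)$. The claim follows from (11) and Theorem 1(a). ∎

**Corollary 1.** *Assume (3) and an admissible schedule. For arbitrary misalignments $\theta_i$, the agents converge exponentially to a common point in each of the following cases.*

*(i) Each agent samples periodically and makes each move at constant speed, and the clocks do not all have the same period and phase.*

*(ii) One agent chooses the orientation $\phi_i$ of its frame once, uniformly at random. Here the conclusion holds with probability one, simultaneously for all admissible schedules.*

*Proof.* In case (i), two neighbors $i,j$ have different clocks. If their periods satisfy $T_i<T_j$, then $\epsilon_{ik}^j\ge1-T_i/T_j$. If the periods agree and the phases differ by a fraction $\alpha\in(0,1)$ of a period, then $\epsilon_{ik}^j=2\alpha(1-\alpha)$ after time $t_*$. In both cases (4) gives $|v_i|=O(\delta)$, and Lemma 4 gives (10).

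In case (ii), each sign vector excludes at most one value of $\psi_i$ modulo $2\pi$. So $\rho>0$ almost surely. ∎

**Remark 1.** Theorem 1(a), Theorem 1(b) and Theorem 2 use only that each $S_i$ is symmetric and orthogonal. They therefore also cover scalar agents with unknown control signs. With $C=\operatorname{diag}(1,-1,1)$, they cover agents in $\mathbb R^3$ whose frames and errors are rotations about a common vertical axis.

With a common clock, a larger gain can be used and the eigenvalues can be located. Let $\lambda_2$ and $\lambda_n$ be the smallest positive and the largest eigenvalue of $L$.

**Theorem 3.** *In (1), let $t_{ik}=k\tau$, $\sigma_i=1$ and $h_i=h$, and put $\gamma=|\frac1n\sum_ie^{\iota\psi_i}|$. Modulo translations, the map given by two consecutive moves has real eigenvalues $1-h^2\mu^2$, where $\gamma\lambda_2\le\mu\le\lambda_n$. If $h\lambda_n<\sqrt2$, consensus is reached if and only if $\gamma>0$. The limit is then*
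$$\Big(\sum_iD(\psi_i)^T\Big)^{-1}\sum_iD(\psi_i)^Tp_i(0).$$

*Proof.* Let $\mathcal S=\operatorname{blkdiag}(S_i)$. Two moves multiply $\mathcal L^{1/2}p$ by $I-h^2A^2$, where $A=\mathcal L^{1/2}\mathcal S\mathcal L^{1/2}$ is symmetric and $\|A\|\le\lambda_n$.

Put $\omega=\frac1n\sum_ie^{\iota\psi_i}$. If $\sum_ix_i=0$, then
$$\frac1n\Big|\sum_iS_ix_i\Big|^2=\frac1n\Big|\sum_i(e^{\iota\psi_i}-\omega)\bar x_i\Big|^2\le(1-\gamma^2)|x|^2 .$$
So the projection of $\mathcal Sx$ onto the range of $\mathcal L$ has length at least $\gamma|x|$. Hence $|Ax|\ge\gamma\lambda_2|x|$ on that range. This proves the eigenvalue bounds and sufficiency.

Finally, $\sum_iS_ip_i=C\sum_iD(\psi_i)^Tp_i$ is conserved at the sampling times. This gives the limit when $\gamma>0$. It prevents consensus when $\gamma=0$, as in Theorem 1(c). ∎

For $\phi_i=0$, this limit is the one found in [3, Theorem 4] for the usual law when all $|\theta_i|<\pi/2$. The invertibility of the matrix in that formula turns out to be the exact solvability condition for identical linear laws on a common clock, in any dimension.

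To state this, consider $p_i(k+1)=p_i(k)+R_iu_i(k)$ in $\mathbb R^d$, with unknown constant matrices $R_i\in O(d)$. Now $\mathcal L=L\otimes I_d$. Let $E_{ab}$ be the $d\times d$ matrix units.

**Theorem 4.** *Let the agents have a common clock.*

*(a) Suppose that they measure in a common frame. If $\sum_iR_i$ is singular, then no law $u_i(k)=\sum_{l\le k}K_{kl}y_i(l)$, with matrices $K_{kl}$ common to all agents, reaches consensus. If $\sum_iR_i$ is nonsingular, then the periodic law that applies the two consecutive gains $hE_{ab}$ and $-hE_{ab}$, for each $(a,b)$ in turn, reaches consensus exponentially for all sufficiently small $h>0$. The bound on $h$ depends on the graph and on the $R_i$.*

*(b) Suppose that, before each pair of steps, every agent independently draws $K_i$ uniformly from $\{\pm E_{ab}\}$ in its own frame. Let it then apply the gains $h_iK_i$ and $-h_iK_i$, where $h_i=1/(\sqrt8\,d\,m_i)$. Then, for all $R_i\in O(d)$,*
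$$\mathbb E\,U(p(2k))\le\Big(1-\frac{\lambda}{8d^4}\Big)^kU(p(0)).$$

*Proof.* Both parts use the identity $\sum_{a,b}E_{ab}RE_{ab}=R^T$, which holds in every orthonormal frame.

(a) A common linear law has $\sum_iu_i=0$, so it conserves $\sum_iR_i^Tp_i$. If $\sum_iR_i\xi=0$ with $\xi\ne0$, then $\sum_i(R_i\xi)^T(p_i-p_1)$ is conserved, and consensus fails.

Let $\mathcal R=\operatorname{blkdiag}(R_i)$. By the identity, one period of the proposed law has the transition matrix
$$\prod_{a,b}\Big(I-h^2\big(\mathcal R(I_n\otimes E_{ab})\mathcal L\big)^2\Big)=I-h^2\mathcal R\mathcal L\mathcal R^T\mathcal L+O(h^4).$$
This matrix fixes translations. It changes $U(p)$ by $-2h^2U(\mathcal R^Ty)+O(h^4)U(p)$, where $y=\mathcal Lp$. If $U(\mathcal R^Ty)=0$, then $y_i=R_i\xi$ for a common vector $\xi$. Since $\sum_iy_i=0$ and $\sum_iR_i$ is nonsingular, this forces $y=0$. Thus $U(\mathcal R^Ty)\ge c'U(p)$ for some $c'>0$, and the claim follows.

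(b) Write $K_i$ in the global frame. Let $\mathcal K=\operatorname{blkdiag}(h_iR_iK_i)$ and $\mathcal M=\operatorname{diag}(m_i)\otimes I_d$. A pair of steps sends $p$ to $p-\mathcal K\mathcal L\mathcal Ky$. The off-diagonal blocks of $\mathcal K\mathcal L\mathcal K$ have mean zero by independence, so the identity gives
$$\mathbb E[\mathcal K\mathcal L\mathcal K]=\frac{\mathcal M^{-1}}{8d^4}.$$
Since $\mathcal L\preceq2\mathcal M$ and $\|\mathcal M^{1/2}\mathcal K\mathcal M^{1/2}\|^2=1/(8d^2)$, we also have $U(\mathcal K\mathcal L\mathcal Ky)\le y^T\mathcal M^{-1}y/(8d^4)$. So the expected decrease of $U$ is at least $y^T\mathcal M^{-1}y/(8d^4)\ge\lambda U(p)/(8d^4)$. ∎

The use of independent signs to cancel cross terms in (b) is the idea behind simultaneous perturbation methods [17].

## IV. Examples

### A. Example 1: Two agents

Take $a_{12}=1$, $\phi_i=0$, $\sigma_i=1$ and $h_i=h$, and put $z=p_1-p_2$.

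*Case 1: Lockstep.* Two moves multiply $z$ by
$$I-h^2(S_1+S_2)^2=\Big(1-4h^2\cos^2\frac{\theta_1-\theta_2}{2}\Big)I .$$
For $\theta_1=\theta_2=3\pi/4$, the usual law diverges [3]. With $h=1/2$, which Theorem 3 permits, the present law brings the agents together in exactly two moves.

*Case 2: Resonant angles.* Let $\theta_1=\pi/2$ and $\theta_2=-\pi/2$, so that $S_2=-S_1$. In lockstep the agents move in parallel, as they do in [3]. Now delay the clock of agent 2 by half a period, and let each agent finish its move in the first half of its interval. The four successive moves multiply $z$ by
$$(I-hS_2)(I-hS_1)(I+hS_2)(I+hS_1)=(1-h^2)^2I .$$
For $0<h\le1$, the loss of synchronization restores consensus.

### B. Example 2: One agent moving at a time

On any graph, suppose that agent $i$ makes two moves while its neighbors rest. Let $\bar p_i=m_i^{-1}\sum_ja_{ij}p_j$. The vector $p_i-\bar p_i$ is multiplied by
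$$(I-h_im_iS_i)(I+h_im_iS_i)=(1-h_i^2m_i^2)I .$$
This is an ordinary averaging step, from which the misalignment has cancelled exactly. Theorem 1 shows that the agents do not have to take turns in order to benefit from this cancellation.

## V. Discussions

The law (1) differs from the usual law in that it samples, reflects and alternates. Without alternation, a common reflection is unstable [5]. The other two ingredients are also needed, in the following senses. In both arguments all agents have the same error $\theta$.

First, consider memoryless continuous feedback $u=K(t)p$, where $K(t)$ is locally integrable and annihilates translations. It may even be centralized. Modulo translations, the closed-loop generators for $\theta$ and $\theta+\pi$ are negatives of each other. By Liouville's formula, the determinants of the two transition matrices have product one. So the law cannot reach consensus for both angles.

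Second, consider a linear sampled-data law with a fixed admissible schedule and any amount of memory, whose gain matrices commute with rotations. In complex notation, $p(t)$ is a polynomial in $e^{\iota\theta}$ with constant term $p(0)$. Its average over $\theta$ is therefore $p(0)$. By convexity, $\max_\theta U(p(t))\ge U(p(0))$ at every time. Such a law admits no decay estimate that is uniform in the angle, as the estimate of Theorem 2 is.

Some exceptional case is unavoidable for identical deterministic agents, by a symmetry argument of the kind used in [18]. Take two agents in lockstep with $\theta_1=-\theta_2=\pi/2$ and $\phi_2=\phi_1+\pi$. They obtain equal local measurements and issue equal local commands. They therefore move in parallel, whether the law is linear or not.

The results have limits. The graph is fixed and undirected, the angles are constant, and the measurements are exact. The numerical constants in (3) and Theorem 2 are conservative. The agents move along zigzag paths, and their meeting point need not be the initial average. For general rotations in three or more dimensions, our proofs require a common clock.

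## VI. Conclusion

This paper has shown that the limit of $\pi/2$ on misalignment is a property of the usual consensus law. For planar agents on a fixed connected undirected graph, a reflection and an alternating sign remove it, under bounded asynchrony and a local gain condition. Consensus can then fail only if the angles are resonant and the total mismatch of the schedule is finite. Switching graphs, and asynchronous agents with general three-dimensional misalignments, remain to be studied.
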